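# The price of depth in ReLU³ physics informed neural networks, and the permanent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for physics informed neural networks (PINNs) with $\mathrm{ReLU}^3$ activation rest on a count of sign patterns that charges the $\ell$th layer its full degree $3^\ell$. Compared with ReLU networks, this costs an extra power of the depth $\mathcal D$. We ask how much of this charge can be removed. For width $\mathcal W$ polynomial in $\mathcal D$, we lower the known bound on the number of polynomial pieces along a line from $2^{O(\mathcal D^2)}$ to $2^{O(\mathcal D^2/\log\mathcal D)}$. We then show that this is a threshold: a bound $2^{o(\mathcal D^2/\log\mathcal D)}$ would imply that the permanent has no arithmetic circuits of polynomial size over the integers. So would any bound $o(\mathcal D^3\mathcal W^2/\log\mathcal D)$ on the pseudo-dimension, or on the number of samples needed to control the statistical error of PINNs.

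**Key words.** PINNs, $\mathrm{ReLU}^3$ neural network, pseudo-dimension, Wronskian, permanent.

## 1. Introduction

In a spline or finite element method, the number of cells determines which oscillations can be resolved and how many quadrature points are needed. PINNs [16] replace the spline space by a class of deep networks and minimize a sampled residual. Second order equations call for twice differentiable networks, such as those with $\mathrm{ReLU}^3$ activation. Two quantities then take over the role of the number of cells. The number $K$ of polynomial pieces along a line limits the resolution, and the pseudo-dimension governs the sample size.

Neither quantity is well understood as a function of the depth. Jiao, Lai, Li, Lu, Wang, Wang and Yang [9] base their convergence rate for PINNs on the bound
$$\mathrm{Pdim}=O\big(\mathcal D^2\mathcal W^2(\mathcal D+\log\mathcal W)\big).\tag{1.1}$$
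The argument goes back to Bartlett, Maiorov and Meir [4], see also [3]. The $\ell$th layer receives piecewise polynomials of degree about $3^\ell$, and it is allowed to subdivide every existing cell as often as this degree permits. The same count gives Telgarsky's bound [17]
$$\log K=O\big(\mathcal D(\mathcal D+\log\mathcal W)\big),\tag{1.2}$$
and it underlies the square root lower bounds for algebraic parallel machines [13, 14]. For ReLU networks the summand $\mathcal D$ is absent from both bounds. Counting units instead of layers [3, 7] replaces $\mathcal D+\log\mathcal W$ by $\mathcal W$, which helps only narrow networks. To our knowledge, neither upper bound has been improved for $\mathcal W\ge\mathcal D$.

The extra power of $\mathcal D$ looks like an artifact, since a network has no evident way to concentrate many new zeros in a tiny cell that it has only just identified. We therefore ask: *can a network use its accumulated degree afresh in every layer, and how far can one hope to prove that it cannot?*

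**Contributions and main results**

- On a line, the accumulated degree need only be charged once in about $\log\mathcal D$ layers, see Theorem 3.2. In particular,
$$\log K=O(\mathcal D^2/\log\mathcal D)\qquad\text{for }\mathcal W\le2^{\sqrt{\mathcal D}}.$$
This improves (1.2), and with it the lower bound on the depth that PINNs need for oscillatory solutions, see Theorem 5.2.
- The new bound holds for a larger class of networks in which only the degree of each unit is restricted. For that class it is sharp, see Theorem 5.1.
- If the permanent has circuits of polynomial size, then ordinary $\mathrm{ReLU}^3$ networks of polynomial width attain the new bound. Their pseudo-dimension is then at least $c\,\mathcal D^3\mathcal W^2/\log\mathcal D$, and this many samples are needed to control the statistical error, see Theorems 5.1 and 5.3. Hence improving (1.1) by more than a factor of order $\log\mathcal D$ would prove a superpolynomial lower bound for the permanent, see Corollary 5.4.

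Several ingredients are borrowed. Counting zeros with Wronskians is due to Pólya [15], and was applied to arithmetic circuits by Koiran, Portier and Tavenas [12]. Reducing exponentially long products to the permanent is the method of Bürgisser [6] and of Koiran and Perifel [11], see also [1]. Koiran [10] combined it with depth reduction to derive hardness of the permanent from a conjectured bound on real zeros. Storing bits in weights is from [4]. What we add is the blockwise count of Section 3 and the repeated use of one list of precomputed powers in Section 4.

Section 2 fixes the notation and states the results that we quote. Section 3 proves the upper bound. Section 4 constructs networks that read binary digits quickly. Section 5 contains the main theorems, and Section 6 concludes.

## 2. The PINNs Method and Arithmetic Circuits

### 2.1. Preliminaries and the PINNs method

Logarithms are to base 2, and $\sigma(t)=\max\{t,0\}^3$. A *network* of depth $\mathcal D$ and width $\mathcal W\ge2$ has an input layer $0$, hidden layers $1,\dots,\mathcal D-1$, and an affine output map. Each layer has at most $\mathcal W$ units. A hidden unit applies $\sigma$ to its *pre-activation*, which is an affine function of the outputs of the preceding layer. As in [9], the weights are arbitrary real numbers.

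In an *extended network*, the pre-activation of a unit in layer $\ell$ may be any polynomial of degree at most $3^i$ in the outputs of layer $\ell-1-i$. Here $i\ge0$ may depend on the unit, and we say that the unit *reads* layer $\ell-1-i$. Ordinary networks have $i=0$ throughout. In both models the outputs of layer $\ell$ are piecewise polynomials of degree at most $3^\ell$.

Let $K(\mathcal D,\mathcal W)$ be the largest number of polynomial pieces of a function $\mathbb R\to\mathbb R$ computed by a network. Let $K^*(\mathcal D,\mathcal W)\ge K(\mathcal D,\mathcal W)$ be the same number for extended networks.

Let $\Omega\subset[0,1]^d$ be a smooth domain, and consider the elliptic problem
$$Lu:=-\sum_{i,j}a_{ij}u_{x_ix_j}+\sum_ia_iu_{x_i}+a_0u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$
with bounded coefficients and data. The loss and its sampled version are
$$\mathcal L(u)=\|Lu-f\|_{L^2(\Omega)}^2+\|u-g\|^2_{L^2(\partial\Omega)},$$
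$$\widehat{\mathcal L}(u)=\frac{|\Omega|}N\sum_{k=1}^N(Lu-f)^2(X_k)+\frac{|\partial\Omega|}M\sum_{k=1}^M(u-g)^2(Y_k),$$
where all points are independent and uniform on $\Omega$ and $\partial\Omega$ respectively. Fix $\mathcal B>0$. Following [9], let $\mathcal P$ be the set of networks of depth $\mathcal D$ and width $\mathcal W$ with $\|u\|_{C^2(\bar\Omega)}\le\mathcal B$. The *statistical error* is
$$\mathcal E_{sta}=\mathbb E\sup_{u\in\mathcal P}|\mathcal L(u)-\widehat{\mathcal L}(u)|.$$
The pseudo-dimension of a function class is the largest $s$ for which there are points $x_i$ and thresholds $t_i$ such that $(\mathbf 1_{u(x_i)>t_i})_{i\le s}$ takes all $2^s$ values. Positive constants $c,C$ may depend on the problem and on $\mathcal B$, but not on $\mathcal D,\mathcal W,N,M$.

We use the identities
$$t^3=\sigma(t)-\sigma(-t),\qquad 6t=(t+1)^3-2t^3+(t-1)^3,\qquad 6t^2+2=(t+1)^3-(t-1)^3$$
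and $4st=(s+t)^2-(s-t)^2$. They show that one layer can copy a number, or multiply two numbers, with $O(1)$ units. In particular, a network can be padded to any larger depth at the cost of a constant factor in width. One layer also computes
$$\chi(t)=\frac16\sum_{i=0}^3(-1)^i\binom3i\sigma(t-i),\qquad\psi(t)=\chi(8t-2)-\chi(8t-3).$$
The step $\chi$ equals $0$ for $t\le0$ and $1$ for $t\ge3$. The cubic B-spline $\psi$ is positive on $(\frac14,\frac34)$ and zero elsewhere.

### 2.2. Arithmetic circuits

An arithmetic circuit over a ring computes a polynomial from variables and ring constants by additions and multiplications. Its size is the number of gates.

**Assumption 2.1.** The permanent of an $n\times n$ matrix has arithmetic circuits over $\mathbb Z$ of size $n^{O(1)}$.

This assumption is widely believed to be false, and refuting it is a central open problem of complexity theory. We use it only where this is stated. We quote four results.

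- **(F1)** Computing the permanent of a $0/1$ matrix is $\#\mathrm P$-hard [19].
- **(F2)** Let $\phi_n:\{0,1\}^{v_n}\to\{0,1\}$ have Boolean circuits of size $n^{O(1)}$, where $v_n=n^{O(1)}$. Then $\sum_e\phi_n(e)\prod_lX_l^{e_l}$ is the permanent of a matrix of order $n^{O(1)}$ whose entries are variables and real constants. This is Valiant's criterion together with his completeness theorem [18], see [5, Chapter 2].
- **(F3)** A polynomial of degree $q\ge2$ with a circuit of size $s$ has a circuit of size $(sq)^{O(1)}$ and depth $O(\log q)$ whose gates are arbitrary linear combinations and products of two factors [20].
- **(F4)** The product of $Q$ integers with $Q$ bits each is computed by threshold circuits of constant depth and size $Q^{O(1)}$. Their gates have names of $O(\log Q)$ bits, from which the types and connections can be decided in time $(\log Q)^{O(1)}$ [8].

**Lemma 2.2.** *Under Assumption 2.1 the following hold.*

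1. *The number of satisfying assignments of a given Boolean circuit can be computed by Boolean circuits of polynomial size.*
2. *The polynomials in (F2) are computed by networks of depth $O(\log n)$ and width $n^{O(1)}$.*

*Proof.* The permanent of a $0/1$ matrix of order $n$ is less than $2^{n^2}$. Evaluating the assumed circuit modulo $2^{n^2}$ gives a Boolean circuit of polynomial size for it. Now (F1) yields the first claim.

By (F2), the polynomials in the second claim have real circuits of size $n^{O(1)}$. Their degree is at most $v_n$. Apply (F3), use one layer for each level of products, and copy all earlier values forward. ∎

## 3. Upper Bound on the Number of Pieces

The following lemma is classical [15], see also [12].

**Lemma 3.1.** *Let $V$ be a space of real univariate polynomials of degree at most $q$, with $1\le\dim V\le r$. There is a set $Z$ of at most $r^2q$ points such that every nonzero $p\in V$ has fewer than $r$ zeros in each component of $\mathbb R\setminus Z$.*

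*Proof.* Take a basis $p_1,p_2,\dots$ of $V$. Put $w_0=1$ and $w_i=\mathrm{Wr}(p_1,\dots,p_i)$, where $\mathrm{Wr}$ is the Wronskian. Each $w_i$ is a nonzero polynomial of degree at most $iq$. Let $Z$ be the set of all their real zeros.

Let $p=\sum_{i\le s}c_ip_i$ with $c_s\ne0$. On a component of $\mathbb R\setminus Z$ define
$$h_i=\mathrm{Wr}(p_1,\dots,p_i,p)/w_{i+1},\qquad0\le i<s.$$
Then $h_0=p/p_1$ and $h_{s-1}=c_s$. Jacobi's identity for Wronskians gives
$$h_i'=w_iw_{i+2}w_{i+1}^{-2}\,h_{i+1},\qquad 0\le i<s-1.$$
By Rolle's theorem, $h_i$ has at most one more zero than $h_{i+1}$. Hence $p$ has at most $s-1$ zeros. ∎

The set $Z$ does not depend on $p$. We can therefore pay for the degree $q$ once, and use the same subdivision for several layers.

**Theorem 3.2.** *There is an absolute constant $C$ such that for all $\mathcal D,\mathcal W\ge2$,*
$$\log K^*(\mathcal D,\mathcal W)\le C\,\mathcal D\log\mathcal W+\frac{C\,\mathcal D^2}{\log(2+\mathcal D/\log\mathcal W)}.$$

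*Proof.* Fix $1\le j\le\mathcal D$, and divide the hidden layers into at most $\lceil\mathcal D/j\rceil$ consecutive blocks of at most $j$ layers. Consider a block beginning with layer $\ell+1$. Let $I$ be an open interval on which all outputs of the layers $0,\dots,\ell$ are polynomials.

Consider the units of the block that read one of the layers $0,\dots,\ell$. Call their pre-activations the *features*. There are at most $j\mathcal W$ features, and on $I$ each is a polynomial of degree at most $3^{\mathcal D}$. Let $V$ be spanned by the products of at most $3^j$ of these polynomials, including the empty product. Then
$$\dim V\le r:=(j\mathcal W+1)^{3^j},$$
and the elements of $V$ have degree at most $9^{\mathcal D}$. Lemma 3.1 cuts $I$ into at most $2r^29^{\mathcal D}$ open intervals, on each of which every nonzero element of $V$ has fewer than $r$ zeros.

We refine these intervals layer by layer. Suppose that on an interval $J$ all pre-activations of the layers $\ell+1,\dots,\ell+i-1$ have constant sign, possibly zero. We claim that on $J$ each pre-activation of layer $\ell+i$ is a polynomial of degree at most $3^{i-1}$ in the features.

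This is clear for a feature. Any other unit reads a layer $\ell+i'$ with $1\le i'<i$. By induction, the outputs of that layer have degree at most $3^{i'}$ in the features. The unit applies a polynomial of degree at most $3^{i-1-i'}$ to them, which proves the claim.

Thus on $J$ the pre-activations of layer $\ell+i$ agree with elements of $V$. Cutting at the zeros of the nonzero ones divides $J$ into at most $\mathcal Wr$ intervals. The whole block therefore multiplies the number of intervals by at most $2r^29^{\mathcal D}(\mathcal Wr)^j$. Taking the product over the blocks gives
$$\log K^*\le C\Big(\frac{\mathcal D^2}j+\mathcal D\,j\,3^j\log\mathcal W\Big).$$

Put $\lambda=\mathcal D/\log\mathcal W$. If $\lambda<9$, take $j=1$, which gives $O(\mathcal D\log\mathcal W)$. Otherwise take $j=\lfloor\log_9\lambda\rfloor$, so that $3^j\le\sqrt\lambda$. The second term is then $O(\mathcal D^2\lambda^{-1/2}\log\lambda)$, and both terms are $O(\mathcal D^2/\log\lambda)$. ∎

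**Remark 3.3.** The proof is unchanged if some units use ReLU or $\mathrm{ReLU}^2$, as in the networks that represent derivatives in [9]. For inputs in $\mathbb R^d$ it applies along every line.

## 4. Digit Extraction

We now build a network that does use its accumulated degree once in every $O(\log n)$ layers. It computes the powers $y^{2^l}$, $l<n$, a single time. In each later round it combines them with the digits of $y$ already found. This produces a polynomial with exponentially many zeros in the small interval known to contain $y$.

### 4.1. Shifted products

For integers $n\ge2$, $0\le b<n$ and $0\le A<2^{n^2}$, define
$$P_b(A,z)=\prod_{0<i<2^{n-b}}(A+i2^b-z).$$
Suppose that $2^n$ divides $A$, that $A\le z<A+2^n$, and that $P_b(A,z)\neq0$. Exactly $\lfloor(z-A)/2^b\rfloor$ factors are then negative. Hence
$$P_b(A,z)<0\iff\text{bit }b\text{ of }\lfloor z\rfloor\text{ equals }1,\tag{4.1}$$
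where bit $0$ is the least significant one.

**Lemma 4.1.** *Let $\alpha$ denote the bit string encoding $(A,b)$. There is a multilinear polynomial $F_n$ in $O(n^2)$ variables such that for all $A$, $b$ and $z$,*
$$P_b(A,z)=F_n\Big(\alpha,\ \mathbf 1-\alpha,\ \big((-z)^{2^l}\big)_{0\le l<n},\ \big(2^{2^l}\big)_{0\le l<3n}\Big).\tag{4.2}$$
*Under Assumption 2.1, $F_n$ is computed by a network of depth $O(\log n)$ and width $n^{O(1)}$.*

*Proof.* Write $P_b(A,z)=\sum_{k<2^n}c_k(-z)^k$ and put $\Lambda=2^{3n}$. The $c_k$ are nonnegative integers, and
$$\sum_kc_k=\prod_i(A+i2^b+1)<2^{(n^2+1)2^n}\le2^\Lambda.$$
For $0\le h<\Lambda$, let $\phi(\alpha,k,h)$ be bit $h$ of $c_k$. Put $\phi=0$ if $\alpha$ is not a valid code. With subscripts denoting bits, define
$$F_n(X,X',Y,Z)=\sum_{\alpha,k,h}\phi(\alpha,k,h)\prod_lX_l^{\alpha_l}(X_l')^{1-\alpha_l}\prod_lY_l^{k_l}\prod_lZ_l^{h_l}.$$
Under the substitution in (4.2), the first product selects the given string $\alpha$. The second becomes $(-z)^k$ and the third becomes $2^h$. This proves (4.2).

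Now let Assumption 2.1 hold. By Lemma 2.2(2), it suffices to show that $\phi$ has Boolean circuits of size $n^{O(1)}$. Since $c_k<2^\Lambda$, the value $\phi(\alpha,k,h)$ is bit $\Lambda k+h$ of the integer
$$\prod_i(A+i2^b+2^\Lambda)=\sum_kc_k2^{\Lambda k}.$$
Pad this product with ones to $Q=2\Lambda$ factors, and consider the threshold circuit of (F4). Its gates have names of $O(n)$ bits. Each of its input bits is computable from $\alpha$ and its position in time $n^{O(1)}$.

Start with the input bits, and with zeros at all other gates. Let $v_s(\alpha,G)$ be the value of gate $G$ after $s$ simultaneous updates of all gates. The function $v_0$ has circuits of size $n^{O(1)}$. The value $v_{s+1}(\alpha,G)$ at a gate other than an input is determined by three things: the type of $G$, the number of its predecessors, and the number of its predecessors $G'$ with $v_s(\alpha,G')=1$.

If $v_s$ has circuits of polynomial size, then both numbers count satisfying assignments of circuits of polynomial size. By Lemma 2.2(1), $v_{s+1}$ also has circuits of polynomial size. The threshold circuit has constant depth, so a constant number of these steps yields $\phi$. ∎

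### 4.2. Networks that read digits

From now on put $R=\lfloor n/\log n\rfloor$ and $T_n=nR$.

**Proposition 4.2.** *Let $T=T_n$. There is an extended network of depth $O(n)$ and width $O(n^2)$, with input $y$ and outputs $\hat a_1,\dots,\hat a_T,\mu$, such that for $0\le y<1$:*

1. *If $\mu\ne0$, then $\hat a_1,\dots,\hat a_T$ are the binary digits of $\lfloor2^Ty\rfloor$, starting with the most significant.*
2. *If $\operatorname{dist}(2^Ty,\mathbb Z)\ge\frac14$, then $\mu=1$.*

*Under Assumption 2.1, an ordinary network of depth $O(n)$ and width $n^{O(1)}$ has the same properties.*

*Proof.* Use $n$ layers to compute $y^{2^l}$ for $l<n$, and copy these numbers through the rest of the network. Then perform rounds $t=0,\dots,R-1$.

In round $t$, put $z=2^{(t+1)n}y$. Let $A$ be given by the $tn$ digits found so far, followed by $n$ zeros. For each $b<n$, all arguments of $F_n$ in (4.2) are affine functions of stored numbers. Evaluate the right side of (4.2) and multiply it by $6/\gamma$, where $\gamma=2^{-(T+2)2^n}$. Call the result $p_b$. Record
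$$\chi(-p_b)\ \text{ as bit }b\text{ of }\lfloor z\rfloor,\qquad\chi(p_b-3)+\chi(-p_b-3)\ \text{ as its certificate}.$$
Finally, let $\mu$ be the product of all $T$ certificates, which takes $O(\log n)$ more layers.

Suppose $\mu\ne0$. Then $|p_b|>3$ in every round. If the earlier digits are correct, then $A=2^n\lfloor2^{tn}y\rfloor$ and $p_b=6P_b(A,z)/\gamma$. By (4.1), the new digits are correct too. The first claim follows by induction.

Suppose $\operatorname{dist}(2^Ty,\mathbb Z)\ge\frac14$. Then $\operatorname{dist}(z,\mathbb Z)\ge2^{-T-2}$ in every round, so $|P_b(A,z)|\ge\gamma$ for every integer $A$. The same induction gives $|p_b|\ge6$ throughout. Hence all certificates equal $1$.

It remains to count layers and units. The degree of $F_n$ is $O(n^2)$. In an extended network, each $p_b$ is therefore an admissible pre-activation $O(\log n)$ layers above its arguments, and $O(1)$ units copy it. Only $O(n^2)$ numbers are stored. For ordinary networks we use Lemma 4.1 instead. In both cases the depth is $n+O(R\log n)=O(n)$. ∎

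Next we store $T_n$ bits in each of many weights. The result is an identity on the whole line, which will give control of the $C^2$ norm.

**Proposition 4.3.** *Let Assumption 2.1 hold, let $w\ge1$, and put $m=w^2nT_n$. For every $\beta\in\{0,1\}^m$, the function*
$$U_\beta(\xi)=\sum_{i=0}^{m-1}\beta_i\,\psi(\xi-i),\qquad\xi\in\mathbb R,$$
*is computed by a network of depth $O(n)$ and width $O(w)+n^{O(1)}$.*

*Proof.* Write $i=(i_1,i_2,i_3,i_4)$ in the mixed radix $(r_1,r_2,r_3,r_4)=(w,w,n,T_n)$. The place values are $m_\nu=m/(r_1\cdots r_\nu)$.

*Finding the index.* For $s'-s\ge\frac14$ put
$$\Theta_{s,s'}(t)=\chi(24(t-s))-\chi(24(t-s')+3).$$
This function vanishes outside $(s,s')$ and equals $1$ on $[s+\frac18,s'-\frac18]$. Set $\xi_0=\xi$. For $\nu=1,\dots,4$ and $0\le a<r_\nu$, compute
$$E_{\nu,a}=\Theta_{0,m_\nu}(\xi_{\nu-1}-am_\nu),\qquad\xi_\nu=\xi_{\nu-1}-m_\nu\sum_aaE_{\nu,a},$$
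$$\tau_\nu=\sum_a\Theta_{1/8,\,m_\nu-1/8}(\xi_{\nu-1}-am_\nu).$$
Put $\tau=\tau_1\tau_2\tau_3\tau_4$. All this takes depth $O(1)$ and width $O(w+n^2)$. Induction on $\nu$ gives two facts.

- If $\tau\ne0$, then $i=\lfloor\xi\rfloor$ lies in $[0,m)$, each vector $E_\nu$ is the $i_\nu$th unit vector, and $\xi_4=\xi-i$.
- If $\xi\in[i+\frac14,i+\frac34]$ for some $0\le i<m$, then $\tau=1$.

*Reading the bit.* Let $y_{i_1i_2i_3}\in(0,1)$ have as binary digits the $T_n$ numbers $\beta_{(i_1,i_2,i_3,\cdot)}$, followed by a single $1$. Assume $\tau\ne0$.

For $l=0,\dots,n-1$ in turn, apply the weight matrix $(y_{aa'l})_{a',a}$ to $E_1$. Take the scalar product of the result with $E_2$, multiply by $E_{3,l}$, and add this to a running sum. After $O(n)$ layers of width $O(w+n^2)$, the sum equals $y_{i_1i_2i_3}$.

Proposition 4.2 recovers its first $T_n$ digits, because $2^{T_n}y_{i_1i_2i_3}\in\mathbb Z+\frac12$. The scalar product of these digits with $E_4$ is $\hat\beta=\beta_i$.

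*The output.* The network returns $\tau\,\psi(\xi_4)\,\hat\beta$. If $\tau=0$, then the output and $U_\beta(\xi)$ both vanish. If $\tau\ne0$, the output is $\tau\beta_i\psi(\xi-i)$, and $\tau=1$ wherever $\psi(\xi-i)\ne0$. ∎

## 5. Depth and Sample Size for the PINNs

We now combine Sections 3 and 4, beginning with the number of pieces.

**Theorem 5.1.** *For all large $\mathcal D$ and $\mathcal D^2\le\mathcal W\le2^{\sqrt{\mathcal D}}$,*
$$c\,\frac{\mathcal D^2}{\log\mathcal D}\le\log K^*(\mathcal D,\mathcal W)\le C\,\frac{\mathcal D^2}{\log\mathcal D}.$$
*The upper bound also holds for $K$. Under Assumption 2.1 there is an integer $p$ such that the lower bound holds for $K$ whenever $\mathcal W\ge\mathcal D^p$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound put
$$\Psi_T(x)=\sum_{0\le i<2^T}\psi(2^Tx-i).$$
With $T=T_n$ and input $x\in[0,1)$, Proposition 4.2 gives
$$\Psi_T(x)=\mu\cdot\psi\Big(2^Tx-\sum_{s=1}^T2^{T-s}\hat a_s\Big).\tag{5.1}$$
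This function has at least $2^T$ pieces, since it vanishes on an interval between any two bumps. Take $n=\lfloor c\mathcal D\rfloor$ with $c$ small enough. ∎

The next theorem concerns the depth needed to resolve a solution of frequency $2^T$.

**Theorem 5.2.** *Let $\Omega=(0,1)$, $Lu=-u''$, $g=0$ and $f=-4^{-T}\Psi_T''$. The solution $u^*=4^{-T}\Psi_T$ is bounded in $C^2$ uniformly in $T$. There are $\epsilon_0,c>0$ such that the following hold for large $T$.*

1. *Every network $v$ with $\mathcal L(v)\le\epsilon_0$ and $\log\mathcal W\le T^{1/4}$ has depth $\mathcal D\ge c\sqrt{T\log T}$.*
2. *Under Assumption 2.1, a network of depth $O(\sqrt{T\log T})$ and width $T^{O(1)}$ has loss zero.*

*Proof.* Let $\eta>0$ be the smaller of the squared $L^2$ norms of the positive and negative parts of $\psi''$. A cell $(i2^{-T},(i+1)2^{-T})$ on which $v''$ does not take both signs contributes at least $\eta2^{-T}$ to the loss. With $\epsilon_0=\eta/2$, the function $v''$ thus takes both signs in at least $2^{T-1}$ cells.

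Each such cell contains a breakpoint of $v$ or a zero of a nonzero piece of $v''$. Hence $2^{T-1}\le3^{\mathcal D}K(\mathcal D,\mathcal W)$, and Theorem 3.2 gives
$$T\le C\mathcal DT^{1/4}+\frac{C\mathcal D^2}{\log(2+\mathcal DT^{-1/4})}.$$
If the first term is at least $T/2$, then $\mathcal D\ge cT^{3/4}$. Otherwise the second term is at least $T/2$, and so $\mathcal D\ge c\sqrt T$. The logarithm is then at least $c\log T$, which gives $\mathcal D^2\ge cT\log T$.

For the second claim choose $n=O(\sqrt{T\log T})$ with $T_n\ge T$. Use (5.1) and the identity $\Psi_T(x)=\Psi_{T_n}(2^{T-T_n}x)$ on $[0,1]$. ∎

We return to a general domain and turn to the sample size. Part 1 below is the standard count, included for comparison. Bounds for derivatives of networks of this kind appear in [22].

**Theorem 5.3.** *Put $H=\mathcal D^2\mathcal W^2(\mathcal D+\log\mathcal W)$ and $H_*=\mathcal D^3\mathcal W^2/\log\mathcal D$.*

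1. *We always have $\mathcal E_{sta}\le C\sqrt{H/\min\{N,M\}}$.*
2. *Under Assumption 2.1 there is an integer $p$ such that, for large $\mathcal D$ and $\mathcal W\ge\mathcal D^p$,*
$$\mathrm{Pdim}(\mathcal P)\ge cH_*.$$
*If moreover $L=-\Delta$ and $f=g=0$, then for all $N$ and $M$,*
$$\mathcal E_{sta}\ge c\min\{1,\sqrt{H_*/N}\}.$$

*Proof.* *Part 1.* The architecture has $\mathcal M\le2\mathcal D\mathcal W^2$ parameters. Fix $s\ge\mathcal M$ points $x_i$ and thresholds $t_i$. Once the signs in the earlier layers are fixed, each pre-activation at $x_i$ is a polynomial of degree at most $3^{\mathcal D}$ in the parameters. Once all signs are fixed, the same is true of $u$, $\nabla u$ and $\nabla^2u$ at $x_i$. This follows from the chain rule and $\sigma(0)=\sigma'(0)=\sigma''(0)=0$.

By [2, Theorem 8.3], $k\ge\mathcal M$ polynomials of degree at most $q$ in $\mathcal M$ variables have at most $2(2ekq/\mathcal M)^{\mathcal M}$ binary sign patterns. Apply this to each hidden layer, and then to the polynomials $(Lu-f)^2(x_i)-t_i$. If the points are shattered, we obtain
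$$2^s\le(Cs\mathcal W3^{\mathcal D})^{\mathcal M\mathcal D},$$
so $s=O(H)$. The boundary loss is treated in the same way. Both loss classes are uniformly bounded on $\mathcal P$. For a uniformly bounded class of pseudo-dimension $O(H)$, the expected uniform deviation of an average of $N$ samples is $O(\sqrt{H/N})$ [21, Theorems 2.6.7 and 2.14.1].

*Part 2.* Take $n=\lfloor c\mathcal D\rfloor$ and $w=\lfloor c\mathcal W\rfloor$ in Proposition 4.3. For small $c$ and large $p$, its networks fit into depth $\mathcal D$ and width $\mathcal W$, and $m\ge c'H_*$.

Choose a cube $x^0+[0,\rho]^d\subset\Omega$, and put
$$\xi=m(x_1-x_1^0)/\rho,\qquad\kappa=\mathcal B/\|\psi\|_{C^2},\qquad u_\beta(x)=\kappa(\rho/m)^2U_\beta(\xi).$$
The bumps have disjoint supports, so $u_\beta\in\mathcal P$. These functions shatter $m$ points with $\xi=i+\frac12$ at threshold zero. This proves the bound on the pseudo-dimension.

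Next, $(\Delta u_\beta)^2=\sum_i\beta_i\Gamma_i$, where $\Gamma_i=\kappa^2\psi''(\xi-i)^2\le\mathcal B^2$. Put
$$S_i=\frac1N\sum_{k=1}^N\Gamma_i(X_k)-\mathbb E\Gamma_i(X_1).$$
Choose $\beta_i=1$ exactly when $S_i>0$. This choice is independent of the boundary sample, so the boundary part of $\widehat{\mathcal L}(u_\beta)-\mathcal L(u_\beta)$ has mean zero. Therefore
$$\mathcal E_{sta}\ge|\Omega|\sum_i\mathbb E\max\{S_i,0\}=\frac{|\Omega|}2\sum_i\mathbb E|S_i|.$$

The support of $\Gamma_i$ in $\Omega$ has measure at most $1/m$, and integration over the cube gives $\mathbb E\Gamma_i^2\ge c/m$. For large $m$, the variance of $\Gamma_i$ is thus of exact order $1/m$, and its fourth central moment is $O(1/m)$. It follows that
$$\mathbb ES_i^2\ge\frac c{mN},\qquad\mathbb ES_i^4\le\frac C{m^2N^2}+\frac C{mN^3}.$$
By Hölder's inequality,
$$\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge c\min\Big\{\frac1m,\frac1{\sqrt{mN}}\Big\}.$$
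Summing over $i$ completes the proof. ∎

Taking contrapositives in Theorems 5.1 and 5.3 gives the following.

**Corollary 5.4.** *Suppose that one of the following statements holds for every fixed integer $p\ge1$, with $\mathcal W=\mathcal D^p$ and $\mathcal D\to\infty$.*

1. *$\log K(\mathcal D,\mathcal W)=o(\mathcal D^2/\log\mathcal D)$.*
2. *$\mathrm{Pdim}(\mathcal P)=o(\mathcal D^3\mathcal W^2/\log\mathcal D)$.*
3. *For the Laplace equation with zero data, $\mathcal E_{sta}\to0$ for some $N=O(\mathcal D^3\mathcal W^2/\log\mathcal D)$ and some $M$.*

*Then the permanent has no arithmetic circuits of polynomial size over $\mathbb Z$.*

**Remark 5.5.** The sample size in [9] is proportional to $\mathcal D^6\mathcal W^2(\mathcal D+\log\mathcal W)$. For polynomial width, Theorem 5.3(1) lowers the exponent of the depth from $7$ to $3$. By Corollary 5.4, any smaller exponent would imply a lower bound for the permanent. In particular, so would an extension of the ReLU bound $O(\mathcal D^2\mathcal W^2\log(\mathcal D\mathcal W))$ of [3] to $\mathrm{ReLU}^3$. In Theorem 5.2(1), the earlier estimate (1.2) gives only $\mathcal D\ge c\sqrt T$.

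**Remark 5.6.** Since Assumption 2.1 is probably false, the conditional lower bounds are not evidence that ordinary networks attain them. They show what a better upper bound would have to prove. Also, Theorem 5.3 concerns the uniform deviation used in the error decomposition of [9]. It gives no lower bound on the error of a particular minimizer.

## 6. Conclusion

A $\mathrm{ReLU}^3$ network on a line cannot use its full accumulated degree in every layer. At polynomial width it has at most $2^{O(\mathcal D^2/\log\mathcal D)}$ pieces. This order is exact when only the degrees of the units are restricted. For ordinary networks, lowering it would prove a superpolynomial lower bound for the permanent. The same obstacle lies within a factor of order $\log\mathcal D$ of the pseudo-dimension bound used in the analysis of PINNs.

Two questions remain open. We have not determined the true order of $K$ for ordinary networks. We have also not gained the factor $\log\mathcal D$ in (1.1), because Lemma 3.1 is a statement about one variable, while the pseudo-dimension counts cells in the space of all weights.
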